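\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,cite}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vze}{\bm{\zeta}}
\newcommand{\vhy}{\hat{\bm{y}}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vB}{\bm{B}}
\newcommand{\vR}{\bm{R}}
\newcommand{\vI}{\bm{I}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Universal Regression Based on Trees with Sharp Logarithmic Regret in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
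\maketitle

\begin{abstract}
We study sequential regression that competes, on every individual sequence, with the best linear combination of the doubly exponentially many models embedded in a tree of depth $d$. Vanli and Kozat obtained regret $O(\ln n)$ under a strong convexity assumption, spending $O(d2^d)$ operations per round on the combination for hard region boundaries and $O(4^d)$ for soft ones. We remove the assumption and lower both costs. For hard boundaries, a deterministic algorithm attains the optimal leading term $Y^22^d\ln n$, where $Y$ bounds the desired signal, with $O(d^2)$ operations per round. A randomized algorithm attains this term up to any fixed factor greater than one, with an amortized cost of $O(d)$ for hard and $O(2^d)$ for soft boundaries. The second result comes from a theorem on general online linear regression. In dimension $N$, it nearly matches the regret bound of the Vovk--Azoury--Warmuth forecaster, in expectation and with an exponential tail, at an amortized cost of $O(N)$ per round instead of $O(N^2)$. No condition on the rank or the spectrum of the data is needed.
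\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ree} based regressors build a nonlinear estimate from simple local ones. The tree splits the regressor space recursively, each node carries a regressor for its region, and each pruning of the tree gives a piecewise model. Coarse prunings learn quickly and fine prunings approximate well, so one would like to use all of them at once.

Context tree weighting and its relatives \cite{Willems,Helmbold,CTW} do so by visiting one path of the tree per round. They compete with the best single pruning. Vanli and Kozat \cite{VK} proposed the stronger benchmark of the best linear combination of all prunings. For a tree of depth $d$ and $n$ rounds, their Theorems 1 and 3 state an $O(\ln n)$ regret bound for gradient descent on the combination weights. The combination costs $O(d2^d)$ per round with hard boundaries and $O(4^d)$ with adaptive soft boundaries. Both theorems assume that the squared error of each round is strongly convex in the weights. The Hessian of this error has rank at most one, so the assumption fails whenever there are two or more models. Later work \cite{Civek} uses second order updates, and reduces the cost by keeping only the finest model.

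Strong convexity is not needed for logarithmic regret. For linear regression in dimension $N$ with a desired signal bounded by $Y$, the Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk,AW} has regret $Y^2N\ln n+O(1)$, and the leading term is optimal \cite{Vovk,Gaillard}. However, it takes order $N^2$ operations per round. So do the fastest variants \cite{MG,LightONS} of the online Newton step \cite{Hazan}. Sketched Newton methods \cite{Luo} run in linear time, but their bounds include the spectral mass outside the sketch and are not logarithmic on general data. Online row sampling \cite{CMP,JPW} maintains an approximate least squares solution in nearly linear time, but it controls a relative error on past data and not the regret. To our knowledge, no earlier method has $O(N\ln n)$ regret on arbitrary sequences at an amortized cost of $O(N)$. For trees the relevant dimension is $N=2^d$, so the known second order methods cost $O(4^d)$ per round.

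In this paper, we first treat hard boundaries. We show that the VAW forecaster can be run exactly with $O(d^2)$ operations per round, and that its leading term $Y^22^d\ln n$ is optimal for trees. This part assembles classical tools, and its contribution is the exponential saving in time. We then give our main result, a randomized algorithm for general online linear regression. Its leading regret term is within any fixed factor greater than one of that of the VAW forecaster. Its total running time is $O(nN)$ plus a term that is logarithmic in $n$. On a tree with hard or soft boundaries, it combines all prunings at an amortized cost of the same order as reading the node estimates.

The main algorithm changes its weight vector only rarely. Such a delay has a price on individual sequences. We show that a scalar regression along a \emph{single} random direction earns the whole price back on average. Several other ingredients are borrowed. Updates triggered by the growth of a determinant appear in \cite{APS}, estimates of leverage by random probes in \cite{SS,JPW}, sums of rows with random signs in \cite{CW}, and regression on random projections in \cite{MM}.

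Section \ref{sec:prob} states the problem and reduces it to dimension $2^d$. Section \ref{sec:hard} contains the deterministic algorithm and the lower bound, and Section \ref{sec:soft} contains the main result. Section \ref{sec:comp} compares the complexities, and Section \ref{sec:conc} concludes.

\section{Problem Description}\label{sec:prob}

Bold letters denote column vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\nnz(\vz)$ counts the nonzero entries of $\vz$. For a positive semidefinite $\vA$, we write $\|\vu\|_{\vA}^2=\vu^T\vA\vu$, $\vA^+$ for the pseudoinverse, and $\pdet\vA$ for the product of the nonzero eigenvalues. An exact arithmetic operation, a comparison, a square root, and the draw of a sign or a standard Gaussian each have unit cost.

In round $t$ we observe $\vx_t\in\Real^m$, output $\hat y_t$, and then observe the desired value $y_t$. The data are an individual sequence: they are arbitrary, but do not depend on the random choices of the algorithm.

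\subsection{The Models on a Tree}

The nodes of the tree are the binary strings of length at most $d$, where $d\ge1$. The root is $\emptyset$, and an inner node $p$ has children $p0$ and $p1$. In round $t$, each node has an estimate $\hat y_{t,p}$ and each inner node has a separator value $s_{t,p}\in[0,1]$. The separators are \emph{hard} if all $s_{t,p}\in\{0,1\}$, and \emph{soft} otherwise. Put
\[
a_{t,\emptyset}=1,\qquad a_{t,p0}=s_{t,p}a_{t,p},\qquad a_{t,p1}=(1-s_{t,p})a_{t,p},\qquad \delta_{t,p}=a_{t,p}\hat y_{t,p}.
\]
A \emph{model} is a subtree that contains the root and in which every node has zero or two children. The number of models is $\beta_d$, where $\beta_0=1$ and $\beta_{i+1}=\beta_i^2+1$. The output of a model is the sum of $\delta_{t,p}$ over its leaves, which is a convex combination of node estimates. We collect the outputs in $\vhy_t\in\Real^{\beta_d}$. The regret against $\vw\in\Real^{\beta_d}$ is
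\begin{equation}\label{eq:regret}
\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n(y_t-\vw^T\vhy_t)^2 .
\end{equation}
We assume $|y_t|\le Y$ and $|\hat y_{t,p}|\le X$. Algorithms \ref{alg:one} and \ref{alg:two} know none of $X$, $Y$ and $n$.

The node estimates and the separators may be trained by any deterministic causal rule. We charge $O(md)$ per round for this in the hard case and $O(m2^d)$ in the soft case, as for linear regressors and separators with gradient updates.

This budget also covers the training rules of \cite{VK}, so our bounds apply to the same constituent models. Those rules keep node weights $\omega_p$ and give each model the total weight of its leaves. They need the sum $\kappa_p$ of the weights of the models that have $p$ as a leaf. Let $T_q$ be the average weight of a model of the subtree rooted at $q$. Then $T_q=\omega_q$ at depth $d$, and $T_q=\omega_q/\beta_i+(1-1/\beta_i)(T_{q0}+T_{q1})$ at depth $d-i$, $i\ge1$. Now $\kappa_p$ equals the number of models with leaf $p$, which depends only on the depth of $p$, times $\omega_p+\sum_qT_q$, where $q$ runs over the siblings of the nonempty prefixes of $p$. These quantities are maintained in $O(d)$ time along a path and in $O(2^d)$ time on the whole tree. The separator gradients of \cite{VK} need the subtree sums of $\kappa_p\delta_{t,p}$, which take one more pass.

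\subsection{Coordinates for the Linear Combinations}

Let $N=2^d$. Index $\Real^N$ by the inner nodes and one extra symbol $*$, which we regard as the parent of the root. Define $\vz_t\in\Real^N$ by
\[
z_{t,*}=\delta_{t,\emptyset},\qquad z_{t,p}=\delta_{t,p0}+\delta_{t,p1}-\delta_{t,p}.
\]
Differences between a node and its children are a familiar way to represent a tree; see, e.g., \cite{HS}.

{\bf Lemma 1: }{\em There is a surjective linear map $\vw\mapsto\vu$ from $\Real^{\beta_d}$ to $\Real^N$ such that $\vw^T\vhy_t=\vu^T\vz_t$ for all $t$ and $\|\vu\|^2\le N\|\vw\|_1^2$. Every $\vu$ has a preimage with $\|\vw\|_1\le2\|\vu\|_1$. Moreover, $\|\vz_t\|^2\le(4d+1)X^2$. For hard separators, $\vz_t$ is supported on a path of $d+1$ indices that starts at $*$.}

\emph{Proof:} By telescoping, the output of a model is $z_{t,*}$ plus the sum of $z_{t,p}$ over its inner nodes. So let $u_*$ be the sum of all weights, and let $u_p$ be the sum of the weights of the models in which $p$ is inner. Each coordinate is at most $\|\vw\|_1$ in absolute value. The one-node model maps to the unit vector of $*$. The unit vector of $p$ is the image of the difference of two models: the one whose inner nodes are the prefixes of $p$, and the one whose inner nodes are the proper prefixes of $p$. Finally, $|z_{t,*}|\le X$ and $|z_{t,p}|\le2Xa_{t,p}$. The $a_{t,p}$ sum to one on each level, and for hard separators they vanish off one path. \hfill$\square$

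Hence \eqref{eq:regret} equals $\Reg_n(\vu)=\sum_{t\le n}(y_t-\hat y_t)^2-\sum_{t\le n}(y_t-\vu^T\vz_t)^2$.

\section{Combination of Models via Hard Separator Functions}\label{sec:hard}

In this section the separators are hard. The algorithm has a single parameter $\lambda\ge0$, and we construct it in the proof of the following theorem.

{\bf Theorem 1: }{\em Algorithm \ref{alg:one} is deterministic and uses $O(d^2)$ operations in every round. If $\lambda>0$, then for all $n$ and all $\vw\in\Real^{\beta_d}$, the regret \eqref{eq:regret} is at most
\begin{equation}\label{eq:thm1}
\lambda N\|\vw\|_1^2+Y^2N\ln\Big(1+\frac{(4d+1)X^2n}{\lambda N}\Big).
\end{equation}
If $\lambda=0$, then for all $n$,
\begin{equation}\label{eq:thm1b}
\sum_{t=1}^n(y_t-\hat y_t)^2-\min_{\vw\in\Real^{\beta_d}}\sum_{t=1}^n(y_t-\vw^T\vhy_t)^2\le Y^2N\ln n+C,
\end{equation}
where $C$ depends on the sequence but not on $n$.}

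Inequality \eqref{eq:thm1b} is the conclusion of \cite[Theorem 1]{VK}, without strong convexity and at a cost of $O(d^2)$ in place of $O(d2^d)$. The two regret bounds have the form known for the VAW forecaster \cite{Vovk,AW,Gaillard}. In general linear regression, a bound that is uniform over the weights must depend on the sequence \cite{CQRZ}. The next theorem, an adaptation of Vovk's lower bound \cite{Vovk}, shows that the leading term is optimal when the node estimates are arbitrary.

{\bf Theorem 2: }{\em For every $n\ge2$ and every algorithm, randomized or not, there are hard separator values, node estimates in $\{0,X\}$, desired values in $[-Y,Y]$, and a vector $\vw$ with $\|\vw\|_1\le2NY/X$, for which the expected regret is at least
\[
\frac{\ln n}{1+\ln n}\,Y^2N\ln\Big(1+\frac{\lfloor n/N\rfloor}{\ln n}\Big)=(1-o(1))\,Y^2N\ln n\qquad(n\to\infty).
\]}

\subsection{Proof of Theorem 1 and Construction of Algorithm 1}

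We solve the least squares problem recursively by plane rotations \cite{McWhirter}. We eliminate children before parents, so that the rows stay sparse, as in sparse QR factorization \cite{GH}. For each index $p$ we store a scalar $b_p$ and a vector $\vR_p$ that is supported on $p$ and its ancestors. The entry of $\vR_p$ at $p$ is denoted by $R_{pp}$.

\begin{algorithm}[ht]
\caption{Path Rotation Regressor}\label{alg:one}
\begin{algorithmic}[1]
\STATE Initially $R_{pp}=\sqrt\lambda$ for all $p$, and all other stored numbers are zero.
\FOR{$t=1,2,\dots$}
\STATE $\vze\Leftarrow\vz_t$, $\gamma\Leftarrow1$, $\psi\Leftarrow0$
\FOR{each $p$ on the path of $\vz_t$, from the deepest index up to $*$}
\STATE $(c_p,\varsigma_p)\Leftarrow(R_{pp},\zeta_p)/\sqrt{R_{pp}^2+\zeta_p^2}$, or $(1,0)$ if $R_{pp}=\zeta_p=0$
\STATE $(\vR_p,\vze)\Leftarrow(c_p\vR_p+\varsigma_p\vze,\;c_p\vze-\varsigma_p\vR_p)$
\STATE $\gamma\Leftarrow c_p\gamma$, $\psi\Leftarrow c_p\psi+\varsigma_pb_p$
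\ENDFOR
\STATE Output $\hat y_t=\gamma\psi$, observe $y_t$, and set $\ell\Leftarrow y_t$.
\STATE For the same $p$ in the same order, $(b_p,\ell)\Leftarrow(c_pb_p+\varsigma_p\ell,\;c_p\ell-\varsigma_pb_p)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

When $p$ is processed, $\vze$ is supported on $p$ and its ancestors, and the rotation makes $\zeta_p$ zero. By induction, the supports of the $\vR_p$ remain as claimed and $\vze$ ends at zero. A round thus consists of $d+1$ rotations of vectors of length at most $d+1$.

Let $\ell_t$ be the final value of $\ell$ in round $t$. Rotating $(\vR_p,b_p)$ with $(\vze,\ell)$ preserves $(b_p-\vu^T\vR_p)^2+(\ell-\vu^T\vze)^2$. Therefore, after $n$ rounds and for every $\vu$,
\begin{equation}\label{eq:inv}
\lambda\|\vu\|^2+\sum_{t\le n}(y_t-\vu^T\vz_t)^2=\sum_p(b_p-\vu^T\vR_p)^2+\sum_{t\le n}\ell_t^2 .
\end{equation}
The recursions for $\gamma$, $\psi$ and $\ell$ give $\ell_t=\gamma y_t-\psi$. Thus $y_t-\hat y_t=(1-\gamma^2)y_t+\gamma\ell_t$, and the Cauchy--Schwarz inequality yields
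\[
(y_t-\hat y_t)^2\le(1-\gamma^2)y_t^2+\ell_t^2\le Y^2\sum_p\varsigma_p^2+\ell_t^2,
\]
where we used $\gamma^2=\prod_p(1-\varsigma_p^2)$. By \eqref{eq:inv}, $\Reg_n(\vu)-\lambda\|\vu\|^2$ is at most $Y^2$ times the sum of $\varsigma_p^2$ over all rotations.

If a rotation changes $R_{pp}$ from $r>0$ to $r'$, then $\varsigma_p^2=1-(r/r')^2\le\ln((r'/r)^2)$. Comparing the coefficients of $u_p^2$ in \eqref{eq:inv} gives $R_{pp}^2\le\lambda+\sum_tz_{t,p}^2$. For $\lambda>0$, the sum is therefore at most $\sum_p\ln(1+\sum_tz_{t,p}^2/\lambda)$. Concavity and Lemma 1 give \eqref{eq:thm1}.

For $\lambda=0$, an index contributes nothing while $R_{pp}$ stays zero. If $r_p$ is the first nonzero value of $R_{pp}$, the index contributes at most $1+\ln\max\{1,4X^2n/r_p^2\}$ in total. Since $r_p$ does not depend on $n$ or $\vu$, this proves \eqref{eq:thm1b}. \hfill$\square$

\subsection{Proof of Theorem 2}

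For an inner node $p$, route the sample through $p$, and let the node estimates be $X$ strictly below $p$ and zero elsewhere. Then $\vz_t$ is $X$ times the unit vector of $p$. Setting all estimates to $X$ does the same for $*$. Present each of these $N$ vectors $\lfloor n/N\rfloor$ times, and use zero estimates and $y_t=0$ in the remaining rounds.

Let $a=\ln n$, and draw independent $\vartheta_p\sim\mathrm{Beta}(a/2,a/2)$. In the rounds of index $p$, let $y_t=Y$ with probability $\vartheta_p$ and $y_t=-Y$ otherwise, independently. Take $u_p=(2\vartheta_p-1)Y/X$. By Lemma 1, $\vu$ has a preimage with $\|\vw\|_1\le2NY/X$.

Consider a round of index $p$ that follows $i$ earlier ones. Since $\vu^T\vz_t$ is the conditional mean of $y_t$, the expected regret of this round is $\E(\hat y_t-\vu^T\vz_t)^2$. This is at least $4Y^2$ times the expected posterior variance of $\vartheta_p$. A Beta law whose parameters sum to $a+i$ has variance equal to the mean of $\vartheta(1-\vartheta)$ divided by $a+i$. Also, $\E\,\vartheta_p(1-\vartheta_p)=a/(4(a+1))$. So the round contributes at least $Y^2a/((a+1)(a+i))$. Summing over $i$ and $p$ gives the bound on average over the data, and hence for some realization. \hfill$\square$

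\section{Combination of Models via Adaptive Soft Separator Functions}\label{sec:soft}

With soft separators, $\vz_t$ is dense and the rotations cost $O(N^2)$ per round. We now avoid this cost for arbitrary vectors $\vz_t\in\Real^N$, where $N$ is any dimension.

For $\lambda\ge0$, let $\vB_n=\lambda\vI+\sum_{t\le n}\vz_t\vz_t^T$ and
\[
\Lambda_n=\begin{cases}\ln\det(\vB_n/\lambda),&\lambda>0,\\ \rank\vB_n+\ln(\pdet\vB_n/\pi_n),&\lambda=0.\end{cases}
\]
Here $\pi_n$ is the product, over $t\le n$, of the nonzero squared distances from $\vz_t$ to the span of $\vz_1,\dots,\vz_{t-1}$. For $\lambda>0$, the standard bound for the VAW forecaster is $\lambda\|\vu\|^2+Y^2\Lambda_n$. Besides $\lambda$, our algorithm takes $\eps\in(0,1/20]$ and integers $M,j\ge1$. It uses the constants
\begin{equation}\label{eq:par}
c=1-\eps,\qquad\mu=1-4\eps,\qquad k=2j+2,\qquad\theta=\frac{\eps}{e}\Big(\frac{\eps^2}{20000M}\Big)^{1/j}.
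\end{equation}

{\bf Theorem 3: }{\em Let $(\vz_t,y_t)_{t\ge1}$ be an arbitrary sequence in $\Real^N\times\Real$. Fix $n$ and $\vu\in\Real^N$, and let $Y>0$ and $U$ satisfy $|y_t|\le Y$ and $|\vu^T\vz_t|\le U$ for $t\le n$. Then Algorithm \ref{alg:two} yields
\begin{equation}\label{eq:thm3}
\E\,\Reg_n(\vu)\le\lambda\|\vu\|^2+(1+15\eps)Y^2\Lambda_n+Y^2 .
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, $\Reg_n(\vu)$ exceeds the right side of \eqref{eq:thm3} by at most
\begin{equation}\label{eq:tail}
(40M/\eps+2N)(Y+U)^2\ln(1/\delta).
\end{equation}
No round takes more than $O(jN^2)$ operations, and the expected total for $n$ rounds is
\begin{equation}\label{eq:time}
O\Big(j\sum_{t\le n}(1+\nnz(\vz_t))+jN^2\Big(1+\frac nM+\frac{\Lambda_n}{\theta}\Big)\Big).
\end{equation}}

For $M=N$ and fixed $\eps$ and $j$, the total time is $O(nN+N^{2+1/j}(1+\Lambda_n))$. For trees we obtain the following.

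{\bf Corollary 1: }{\em Let the separators be arbitrary, fix $\eps$ and $j$, and run Algorithm \ref{alg:two} with $M=N=2^d$ on the vectors of Lemma 1. If $\lambda>0$, the expected regret against any $\vw\in\Real^{\beta_d}$ is at most
\[
\lambda N\|\vw\|_1^2+(1+15\eps)Y^2N\ln\Big(1+\frac{(4d+1)X^2n}{\lambda N}\Big)+Y^2 .
\]
With probability at least $1-\delta$, the regret exceeds this by at most $(41N/\eps)(Y+X\|\vw\|_1)^2\ln(1/\delta)$. The expected total time, including the training of the tree, is
\[
O\big(nm2^d+2^{(3+1/j)d}\ln(2+nX^2/\lambda)\big).
\]
If $\lambda=0$, the expectation of the left side of \eqref{eq:thm1b} is at most $(1+15\eps)Y^2N\ln n+C$, and the expected total time is $O(nm2^d+2^{(3+1/j)d}(\ln n+C))$. Here $C$ depends on the sequence but not on $n$.}

\emph{Proof:} For $\lambda>0$, use Lemma 1, $U=X\|\vw\|_1$ and $\Lambda_n\le N\ln(\tr\vB_n/(\lambda N))$. For $\lambda=0$, we have $\pdet\vB_n\le\max\{1,(4d+1)X^2n\}^N$, and $\pi_n$ takes at most $N+1$ values, all positive. Thus $\Lambda_n\le N\ln n+O(1)$. For each $n$, the minimizing weights are not random, so \eqref{eq:thm3} applies to them. \hfill$\square$

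Thus the conclusion of \cite[Theorem 3]{VK} holds in expectation without strong convexity. The amortized cost per round falls from $O(m4^d)$ to $O(m2^d)$ as $n$ grows, and no single round costs more than $O(m2^d+4^d)$.

\subsection{Construction of Algorithm 2}

The state consists of a weight vector $\vv$ and a positive semidefinite matrix $\vA$. The \emph{leverage} of $\vz$ is $h_{\vA}(\vz)=\vz^T\vA^+\vz$ if $\vz\in\range\vA$, and $h_{\vA}(\vz)=\infty$ otherwise. Time is divided into \emph{phases}. A phase consists of at most $M$ \emph{light} rounds, during which the state is frozen, followed by a \emph{closing step} and one \emph{exact} round.

The idea is as follows. Let $\vg=\sum(y_t-\vv^T\vz_t)\vz_t$, summed over the light rounds of a phase. Freezing $\vv$ adds $G=\vg^T\vA^+\vg$ to the usual regret bound. To offset this, we draw $\vxi_0\sim\mathcal N(0,\vA^+)$ and regress the residuals on the scalar $\vxi_0^T\vz_t$. While the total leverage of the phase is small, this gains about $(\vxi_0^T\vg)^2$, whose mean is exactly $G$. Further probes $\vxi_1,\dots,\vxi_k$ test whether the total leverage is still small.

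Let $Y_t=\max_{i\le t}|y_i|$, with $Y_0=0$. In Algorithm \ref{alg:two}, ``predict $\tilde y_t$'' means that the output $\hat y_t$ is $\tilde y_t$ clipped to $[-Y_{t-1},Y_{t-1}]$. We write $\bar Y$ for the largest $|y_i|$ observed before the closing step.

\begin{algorithm}[ht]
\caption{Random Direction Regressor}\label{alg:two}
\begin{algorithmic}[1]
\STATE $\vA\Leftarrow\lambda\vI$, $\vv\Leftarrow0$, $t\Leftarrow1$
\FOR{each phase}
\STATE Draw independent $\vxi_0,\dots,\vxi_k\sim\mathcal N(0,\vA^+)$. Set $S,P,F,\rho,\hat H,\vg,\vq$ to zero.
\LOOP
\STATE Read $\vz_t$ and set $\hat H\Leftarrow\hat H+\frac1k\sum_{i=1}^k(\vxi_i^T\vz_t)^2$.
\STATE Leave the loop if $\hat H>\theta$, or $\vz_t\notin\range\vA$, or the phase already has $M$ light rounds.
\STATE \emph{Light round:} set $f_t=\vxi_0^T\vz_t$ and predict $\tilde y_t=\big((\mu+F)\vv^T\vz_t+f_tP\big)/(\mu+F+f_t^2)$.
\STATE Observe $y_t$, set $r_t=y_t-\vv^T\vz_t$, and draw a uniform sign $\sigma_t$.
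\STATE Add $(r_t^2,\;r_tf_t,\;f_t^2,\;\sigma_tr_t,\;r_t\vz_t,\;\sigma_t\vz_t)$ to $(S,P,F,\rho,\vg,\vq)$, and set $t\Leftarrow t+1$.
\ENDLOOP
\STATE \emph{Closing step:} $G\Leftarrow\vg^T\vA^+\vg$.
\STATE If $G>S/2$, set $\alpha=0$. Otherwise, set $\alpha=1$ if $S\le8M\bar Y^2$, and $\alpha=8M\bar Y^2/S$ if not.
\STATE $\vA\Leftarrow\vA+c\,\vq\vq^T$, and then $\vv\Leftarrow\vv+\vA^+\big(\alpha\vg+c(1-\alpha)\rho\,\vq\big)$.
\STATE \emph{Exact round:} predict $\tilde y_t=\vv^T\vz_t/(1+h_{\vA}(\vz_t))$ and observe $y_t$.
\STATE $\vv\Leftarrow(\vA+\vz_t\vz_t^T)^+(\vA\vv+y_t\vz_t)$, and then $\vA\Leftarrow\vA+\vz_t\vz_t^T$, $t\Leftarrow t+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We store $\vA$ as $\vR^T\vR$ with $\vR$ triangular. A rank one update takes $O(N^2)$ operations by the rotations of Algorithm \ref{alg:one}, applied to a path of $N$ indices. Each row of $\vR$ is zero or has a positive diagonal entry. Hence consistent systems in $\vR$, $\vR^T$ or $\vA$ are solved by substitution in $O(N^2)$ operations. Any solution may be used, because the predictions depend on $\vv$ and on the probes only modulo $\ker\vA$.

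To draw a probe, solve $\vR\vxi=\bm\gamma$, where $\bm\gamma$ is standard Gaussian on the nonzero rows and zero elsewhere. Modulo $\ker\vA$, the solution is $\vR^+\bm\gamma\sim\mathcal N(0,\vA^+)$. For the range test, draw once per phase a solution of $\vR\bm\nu=0$ whose free variables are independent Gaussians. Almost surely, $\bm\nu^T\vz_t\ne0$ exactly when $\vz_t\notin\range\vA$. Therefore a light round costs $O(j(1+\nnz(\vz_t)))$, and all other work in a phase costs $O(jN^2)$.

\subsection{Proof of Theorem 3}

\subsubsection{Exponential moments}
Call a random variable $V$ \emph{$K$-small} if $\E e^{V/K}\le1$. We use the following rules.
\begin{itemize}
\item If $V$ is $K$-small, then $\E V\le0$ and $\Pr\{V>K\ln(1/\delta)\}\le\delta$, by the inequalities of Jensen and Markov.
\item If $V_i$ is $K_i$-small and $a_i>0$, then $\sum a_iV_i$ is $K$-small for every $K\ge\sum a_iK_i$. This follows from convexity and needs no independence.
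\item If each term of a finite adapted sequence is $K$-small given the past, then the sum is $K$-small.
\end{itemize}

{\bf Lemma 2: }{\em Let $W\ge0$ be a random variable.
\begin{enumerate}
\item[(a)] If $\E W-a\ge\E W^2/(2K)$, then $a-W$ is $K$-small.
\item[(b)] Suppose $W$ is a finite sum of squares of variables, each of which is a centered Gaussian or a linear combination of independent uniform signs. If $\E W\le\eps K/2$, then $cW-\E W$ is $K$-small.
\end{enumerate}}

\emph{Proof:} For (a), $\E e^{-W/K}\le1-\E W/K+\E W^2/(2K^2)\le1-a/K\le e^{-a/K}$. For (b), each of the variables, scaled to unit variance, satisfies $\E e^{sV}\le e^{s^2/2}$. Averaging over $s\sim\mathcal N(0,2x)$ gives $\E e^{xV^2}\le(1-2x)^{-1/2}\le e^{x/(1-2x)}$ for $0\le x<1/2$. We may assume $\E W>0$, and by convexity the same bound holds for $\E e^{xW/\E W}$. Take $x=c\,\E W/K$, so that $1-2x\ge c$. \hfill$\square$

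\subsubsection{Notation for a phase}
If round $n$ is light, we end its phase there with a closing step and no exact round. This changes none of the first $n$ outputs.

Give a rank one update $\vA\mapsto\vA+\bm a\bm a^T$ the \emph{credit} $\ln(1+h_{\vA}(\bm a))$ if $\bm a\in\range\vA$, and credit $1$ otherwise. In the first case, $\pdet\vA$ is multiplied by $1+h_{\vA}(\bm a)$. In the second, it is multiplied by the squared distance from $\bm a$ to $\range\vA$. For a phase, let $\Delta_1$ be the credit of the closing step, let $\Delta_2$ be that of the exact round, and let $\Delta=\Delta_1+\Delta_2$.

Until the last two steps of the proof, we fix one phase and condition on everything before it. Let $(\vA,\vv)$ be its initial state, and let $h_t=h_{\vA}(\vz_t)$. Its \emph{window} consists of the $M$ rounds starting with its first round, truncated at $n$. Since the data are fixed, the leverages in the window are not random under this conditioning. The window is \emph{heavy} if they sum to more than $\theta/2$.

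Let $I$ be the set of light rounds, and let $H=\sum_{t\in I}h_t$. The phase is \emph{bad} if $H>\eps$, and \emph{good} otherwise. The set $I$ is independent of $\vxi_0$ and of the signs, and it determines $H$, $S$, $\vg$, $G$, $\bar Y$ and $\alpha$. We write $\E_I$ for the expectation given $I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:GHS}
G\le HS .
\end{equation}
For $T=\vq^T\vA^+\vq$, expanding in the signs gives
\begin{equation}\label{eq:T}
\Delta_1=\ln(1+cT),\qquad\E_IT=H,\qquad\E_IT^2=H^2+2\sum_{t\ne t'}(\vz_t^T\vA^+\vz_{t'})^2\le3H^2 .
\end{equation}

\subsubsection{The leverage test}
The next lemma shows that heavy windows earn credit, and that a small part of the credit pays for the bad phases.

{\bf Lemma 3: }{\em If the window is not heavy, then with probability at least $1/2$ all its rounds are light. If it is heavy, then $\Pr\{\Delta\ge\theta/17\}\ge1/24$. In both cases, $4M\,1_{\rm bad}-\eps\Delta$ is $4M$-small.}

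\emph{Proof:} Let $H_i$ be the sum of the first $i$ leverages in the window, and let $\hat H_i$ be the corresponding sum of the terms $\frac1k\sum_{l=1}^k(\vxi_l^T\vz_t)^2$. If $H_i$ is finite, then $\E\hat H_i=H_i$. Take the largest $i\ge0$ with $H_i\le\theta/2$. By Markov's inequality, the first $i$ rounds are light with probability at least $1/2$. This proves the first claim.

If the window is heavy, then on this event its round $i+1$ also belongs to the phase. So either $H\ge\theta/4$, or the exact round has $h_t\ge\theta/4$. In the first case, \eqref{eq:T} and the Paley--Zygmund inequality give $T\ge H/2$ with conditional probability at least $1/12$, and then $\Delta\ge\ln(1+\theta/16)\ge\theta/17$. In the second case, $\Delta\ge1$ if $h_t=\infty$, and otherwise $\Delta\ge\ln(1+h_t)\ge\theta/17$ by monotonicity of the determinant on $\range\vA$. This proves the second claim.

The third claim is trivial unless some $H_i$ exceeds $\eps$, in which case the window is heavy. Take the first such $i$. A bad phase requires $H_i<\infty$ and $\hat H_i\le\theta$. For finite $H_i$, the variable $k\hat H_i$ is a sum of $k$ independent copies of a Gaussian quadratic form whose eigenvalues $\tau_l\ge0$ sum to $H_i$. Hence, by \eqref{eq:par},
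\[
\Pr\{\text{bad}\}\le e^{k/2}\,\E e^{-k\hat H_i/(2\theta)}=e^{k/2}\prod_l\Big(1+\frac{\tau_l}\theta\Big)^{-k/2}\le\Big(\frac{e\theta}{\eps}\Big)^{j+1}=\frac{e\,\eps\theta}{20000M}\le\frac a{100},
\]
where $a=\eps\theta/(68M)\le1$. Using the second claim and $1-e^{-a}\ge a/2$, we get
\[
\E\exp\Big(1_{\rm bad}-\frac{\eps\Delta}{4M}\Big)\le\E\exp\Big(-\frac{\eps\Delta}{4M}\Big)+(e-1)\Pr\{\text{bad}\}\le1-\frac a{48}+\frac a{50}\le1 .
\]
This proves the third claim. \hfill$\square$

\subsubsection{Clipping and shrinking}
Let $\ell_t^\circ$ be the squared error obtained by clipping $\tilde y_t$ to $[-Y_t,Y_t]$ instead of $[-Y_{t-1},Y_{t-1}]$. Then $\ell_t^\circ\le\min\{(y_t-\tilde y_t)^2,4Y_t^2\}$. The actual squared error exceeds $\ell_t^\circ$ only if $y_t$ and $\tilde y_t$ lie beyond the same end of $[-Y_{t-1},Y_{t-1}]$, and it then equals $(Y_t-Y_{t-1})^2$. Therefore
\begin{equation}\label{eq:clip}
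\sum_{t\le n}(y_t-\hat y_t)^2\le\sum_{t\le n}\ell_t^\circ+Y^2 .
\end{equation}
We also use the following consequence of convexity, valid for all real $y,x$ and all $\eta\in[0,1]$:
\begin{equation}\label{eq:shrink}
\big(y-(1-\eta)x\big)^2\le(1-\eta)(y-x)^2+\eta y^2 .
\end{equation}

\subsubsection{The light rounds}
Let $L^\circ=\sum_{t\in I}\ell_t^\circ$. The following lemma is the central step. It says that the random direction improves on the error $S$ of the frozen weights by the full amount $G$.

{\bf Lemma 4: }{\em Given any $I$ for which the phase is good and $\alpha=1$, the variable
\[
V=L^\circ-(S-G)-(1+14\eps)Y^2\Delta_1
\]
is $29MY^2$-small.}

\emph{Proof:} Consider a light round, and let $P_-$ and $D=\mu+F_-$ be the values of $P$ and $\mu+F$ before it. Then $\tilde y_t=(1-\eta)x$ with $x=\vv^T\vz_t+f_tP_-/D$ and $\eta=f_t^2/(D+f_t^2)\le f_t^2/\mu$. Direct expansion gives
\[
(1-\eta)(y_t-x)^2=\frac{(r_tD-f_tP_-)^2}{D(D+f_t^2)}=r_t^2+\frac{P_-^2}{D}-\frac{(P_-+r_tf_t)^2}{D+f_t^2}.
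\]
We apply \eqref{eq:shrink} and sum over $I$. With the final values $P=\vxi_0^T\vg$ and $F=\sum_{t\in I}f_t^2$, this gives
\begin{equation}\label{eq:light}
L^\circ\le S-\Gamma+Y^2F/\mu,\qquad\Gamma=P^2/(\mu+F).
\end{equation}

Given $I$, the variables $P$ and $f_t$ are centered Gaussians with variances $G$ and $h_t$. Thus $\E_IP^4=3G^2$ and $\E_IP^2f_t^2\le3Gh_t$. If $G>0$, the Cauchy--Schwarz inequality gives
\[
\E_I\Gamma\ge\frac{(\E_IP^2)^2}{\E_I[P^2(\mu+F)]}\ge\frac G{\mu+3H}\ge\frac G{1-\eps}\ge(1+\eps)G .
\]
If $G=0$, then $\Gamma=0$. Also, $\E_I\Gamma^2\le3G^2/\mu^2\le5G^2$. Since $\alpha=1$, \eqref{eq:GHS} gives $G\le8\eps MY^2$. By Lemma 2(a), $G-\Gamma$ is $20MY^2$-small.

Next, $\E_IF=H\le\eps$, so $cF-H$ is $2$-small by Lemma 2(b). From \eqref{eq:T} and $x-x^2/2\le\ln(1+x)\le x$, we have $\E_I\Delta_1\ge(1-5\eps/2)H$ and $\E_I\Delta_1^2\le3H^2$. So $(1-3\eps)H-\Delta_1$ is $3$-small by Lemma 2(a). Put $\kappa=1/(\mu c(1-3\eps))$, and note that $\kappa\le1/(1-8\eps)\le1+14\eps\le1.7$. Then
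\[
F/\mu-\kappa\Delta_1=\kappa(1-3\eps)(cF-H)+\kappa\big((1-3\eps)H-\Delta_1\big)
\]
is $9$-small. By \eqref{eq:light}, $V\le(G-\Gamma)+Y^2(F/\mu-\kappa\Delta_1)$, and the lemma follows. \hfill$\square$

\subsubsection{The closing step}
The \emph{potential} of a state $(\vA,\vv)$ is $\Phi=\|\vu-\vv\|_{\vA}^2$. Let $(\vA',\vv')$ be the state after the closing step, with potential $\Phi'$. Consider the quadratic function of $\bm a\in\Real^N$ given by
\[
\Psi(\bm a)=\|\bm a\|_{\vA}^2+\alpha(S-2\vg^T\bm a)+c\alpha(\vq^T\bm a)^2+c(1-\alpha)(\vq^T\bm a-\rho)^2 .
\]
Its quadratic part is $\|\bm a\|_{\vA'}^2$, and its linear part is $-2(\alpha\vg+c(1-\alpha)\rho\vq)^T\bm a$. Since $\vg,\vq\in\range\vA$, it is minimized at $\vv'-\vv$, and $\Psi(\vu-\vv)=\Phi'+\Psi_{\min}$. Dropping the last two squares and using the definition of $\alpha$, we find
\begin{equation}\label{eq:min}
\Psi_{\min}\ge\alpha S-\alpha^2G\ge\alpha S/2\ge0 .
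\end{equation}

Let $L=\sum_{t\in I}(y_t-\vu^T\vz_t)^2$ and $J=\sum_{t\in I}((\vu-\vv)^T\vz_t)^2$. Then $S-2\vg^T(\vu-\vv)=L-J$. Define
\[
Q=\alpha\Big(\sum_{t\in I}\sigma_t(\vu-\vv)^T\vz_t\Big)^2+(1-\alpha)\Big(\sum_{t\in I}\sigma_t(\vu^T\vz_t-y_t)\Big)^2,
\]
so that $\E_IQ=\alpha J+(1-\alpha)L$ and $\Psi(\vu-\vv)=\Phi+\alpha(L-J)+cQ$. Comparing the two expressions for $\Psi(\vu-\vv)$ gives
\begin{equation}\label{eq:close}
L^\circ-L+\Phi'-\Phi=(cQ-\E_IQ)+(L^\circ-\Psi_{\min}).
\end{equation}
Since $J\le2S+2L$ and $\alpha S\le8MY^2$, we have $\E_IQ\le16MY^2+2L\le18M(Y+U)^2$. By Lemma 2(b), $cQ-\E_IQ$ is $36M(Y+U)^2/\eps$-small given $I$.

For the last term of \eqref{eq:close}, we use \eqref{eq:min} and $L^\circ\le4M\bar Y^2$ in three cases.
\begin{itemize}
\item If the phase is bad, then $L^\circ-\Psi_{\min}\le4MY^2$.
\item If it is good and $\alpha<1$, then $G\le S/2$ by \eqref{eq:GHS}. So $\alpha S/2=4M\bar Y^2$ and $L^\circ-\Psi_{\min}\le0$.
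\item If it is good and $\alpha=1$, then $L^\circ-\Psi_{\min}\le L^\circ-(S-G)$.
\end{itemize}
Let $V$ be as in Lemma 4 in the third case, and let $V=0$ otherwise. In all cases,
\begin{equation}\label{eq:cases}
L^\circ-\Psi_{\min}\le V+(1+14\eps)Y^2\Delta_1+4MY^2\,1_{\rm bad}.
\end{equation}

\subsubsection{The exact round}
Let $t$ be the exact round, let $h=h_{\vA'}(\vz_t)$, and let $\Phi''$ be the potential after it. The new weights minimize $\|\bm a-\vv'\|_{\vA'}^2+(y_t-\bm a^T\vz_t)^2$. The minimum is $(y_t-\vz_t^T\vv')^2/(1+h)$, which is zero if $h=\infty$. Hence
\[
\Phi'+(y_t-\vu^T\vz_t)^2=\Phi''+(y_t-\vz_t^T\vv')^2/(1+h).
\]
We apply \eqref{eq:shrink} with $\eta=1-1/(1+h)\le\Delta_2$ and obtain
\begin{equation}\label{eq:exact}
\ell_t^\circ-(y_t-\vu^T\vz_t)^2+\Phi''-\Phi'\le Y^2\Delta_2 .
\end{equation}
If there is no exact round, put $\Phi''=\Phi'$ and $\Delta_2=0$.

\subsubsection{Summation over the phases}
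For a phase, define
\[
\Xi=\sum_{t\text{ in the phase}}\big(\ell_t^\circ-(y_t-\vu^T\vz_t)^2\big)+\Phi''-\Phi-(1+15\eps)Y^2\Delta .
\]
By \eqref{eq:close}, \eqref{eq:cases} and \eqref{eq:exact},
\[
\Xi\le(cQ-\E_IQ)+V+Y^2(4M\,1_{\rm bad}-\eps\Delta).
\]
Given the past, the three terms are small with constants $36M(Y+U)^2/\eps$, $29MY^2$ and $4MY^2$. So $\Xi$ is $K_0$-small given the past, where $K_0=40M(Y+U)^2/\eps$. There are at most $n$ phases, and therefore $\sum\Xi$ is $K_0$-small. The potential starts at $\lambda\|\vu\|^2$ and is never negative. With \eqref{eq:clip}, it follows that
\begin{equation}\label{eq:almost}
\Reg_n(\vu)-\lambda\|\vu\|^2-Y^2-(1+15\eps)Y^2\sum\Delta\quad\text{is $K_0$-small.}
\end{equation}

It remains to compare $\sum\Delta$ with $\Lambda_n$. Every $\vz_t$ outside the current range is handled in an exact round. So the range of $\vA$ after round $t$ is that of $\vB_t$. If $\vA_n$ is the final matrix, the definition of the credits gives
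\[
\sum\Delta-\Lambda_n=\ln(\pdet\vA_n/\pdet\vB_n).
\]
Since $\E_I\,\vq\vq^T=\sum_{t\in I}\vz_t\vz_t^T$ in each phase, we have $\E\vA_n\preceq\vB_n$. If $r=\rank\vB_n\ge1$, the inequality of arithmetic and geometric means on the common range gives
\[
\E(\pdet\vA_n/\pdet\vB_n)^{1/r}\le\E\tr(\vB_n^+\vA_n)/r\le1 .
\]
Hence $\sum\Delta-\Lambda_n$ is $N$-small, and this is trivial if $r=0$. We multiply it by $(1+15\eps)Y^2\le2Y^2$ and add it to \eqref{eq:almost}. This shows that $\Reg_n(\vu)$ minus the right side of \eqref{eq:thm3} is $(K_0+2NY^2)$-small, which proves \eqref{eq:thm3} and \eqref{eq:tail}.

\subsubsection{The running time}
By Lemma 3, a phase with a heavy window has conditional expected credit at least $\theta/408$. Since $\E\sum\Delta\le\Lambda_n$, the expected number of such phases is at most $408\Lambda_n/\theta$. Any other phase has, with conditional probability at least $1/2$, either $M$ light rounds or round $n$ among its rounds. At most $n/M+1$ phases have this property. The expected number of phases is therefore at most $408\Lambda_n/\theta+2n/M+2$. Together with the costs given in the construction, this proves \eqref{eq:time}. \hfill$\square$

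\subsection{Selection of the Parameters}

The parameter $M$ trades time against the deviation \eqref{eq:tail}, and it does not affect \eqref{eq:thm3}. For hard separators, $\nnz(\vz_t)\le d+1$. The choice $M=N^2$, with fixed $\eps$ and $j$, then gives an expected total time of
\[
O\big(nmd+N^{2+2/j}(1+\Lambda_n)\big).
\]
For long sequences, all linear combinations are thus handled at the amortized cost $O(md)$ of training one path. Algorithm \ref{alg:one} remains the better choice when $n$ is not large compared with $8^d$.

The term $\Lambda_n/\theta$ in \eqref{eq:time} disappears if a bound on $\|\vz_t\|$ is known and $\lambda$ is large enough.

{\bf Corollary 2: }{\em Suppose $\|\vz_t\|\le Z$. Run Algorithm \ref{alg:two} with $M=N$ and $\lambda=NZ^2/\eps$, and omit the test $\hat H>\theta$. Then $n$ rounds always take $O(nN+N^2)$ operations, the deviation bound \eqref{eq:tail} holds, and
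\[
\E\,\Reg_n(\vu)\le NZ^2\|\vu\|^2/\eps+(1+15\eps)Y^2N\ln(1+\eps n/N^2)+Y^2 .
\]}

\emph{Proof:} Every phase but the last has $N+1$ rounds, which gives the time bound with $j=1$. Since $\vA\succeq\lambda\vI$, we have $H\le NZ^2/\lambda=\eps$, so no phase is bad. The regret analysis used the test only through the third claim of Lemma 3, which is now trivial. Finally, $\Lambda_n\le N\ln(1+nZ^2/(\lambda N))$. \hfill$\square$

In the usual normalization, where $\|\vz_t\|$, $\|\vu\|$ and $|y_t|$ are at most one, this gives regret $O(N\ln(n+1))$ in total time $O(nN)$ for every $n\ge N$.

\section{Computational Complexities}\label{sec:comp}

Table \ref{tab} lists the cost of the combination per round. The training of the tree adds $O(md)$ in the hard case and $O(m2^d)$ in the soft case. The entries for Algorithm \ref{alg:two} are expected amortized costs as $n\to\infty$, with $\eps$ and $j$ fixed. They have the order of the number of node estimates that enter the model outputs in one round. All entries are operation counts; we report no simulations.

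\begin{table}[ht]
\centering
\caption{Competing with the linear combinations of all models of a depth-$d$ tree.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
Method & Leading regret term & Strong convexity & Hard & Soft\\\hline
Gradient descent \cite{VK} & $O(\ln n)$ & assumed & $O(d2^d)$ & $O(4^d)$\\\hline
Standard VAW \cite{Vovk,AW} with Lemma 1 & $Y^22^d\ln n$ & not needed & $O(4^d)$ & $O(4^d)$\\\hline
Algorithm \ref{alg:one} (deterministic) & $Y^22^d\ln n$ & not needed & $O(d^2)$ & --\\\hline
Algorithm \ref{alg:two} (randomized) & $(1+15\eps)Y^22^d\ln n$ & not needed & $O(d)$ & $O(2^d)$\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conc}

The optimal regret against the linear combinations of all models of a tree has leading term $Y^22^d\ln n$, and no strong convexity is needed to reach it. With hard boundaries it is reached deterministically in time quadratic in the depth. With hard or soft boundaries, it is approached within any fixed factor at an amortized cost linear in the number of active nodes. The latter result holds for every online linear regression problem, where it lowers the amortized cost of $O(N\ln n)$ regret from quadratic to linear in $N$.

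Algorithm \ref{alg:two} still stores an $N\times N$ matrix, and its analysis needs data that do not react to its random choices. We leave open whether the same regret and running time are possible for a deterministic algorithm, or against an adaptive adversary.

\end{document}
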